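# Plug-in p-values near singularities and boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a singularity or boundary of a null model, the distribution of a test statistic depends on a local parameter that cannot be estimated consistently. Substituting the maximum likelihood estimate, as the parametric bootstrap does, gives a test whose size can exceed its level $\alpha$. We determine the worst possible order of this size as $\alpha\to0$. In a regular exponential family of dimension $k\ge2$, for every closed null model and every statistic, it is $O(\alpha\log^{(k-1)/2}(1/\alpha))$ once the sample size exceeds a multiple of $\log(1/\alpha)$. For the asymptotic size of a fixed model, the exponent drops to $(m-1)/2$ if the model is semialgebraic of dimension $m\ge1$, and to $(k-2)/4$ if it is convex and $k\ge3$. The likelihood ratio statistic attains all three exponents. For two trinomial models of gene tree frequencies, we find the exact limit of the ratio of asymptotic size to level.

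## 1. Introduction

A test of a composite hypothesis needs a reference distribution, which usually depends on the unknown parameter. The common remedy is to use the distribution at the maximum likelihood estimate (MLE). For the likelihood ratio statistic at a regular point this is harmless, since the limit is the same $\chi^2$ at all nearby points. At singularities and boundaries the limit changes, as Drton [8] showed for semialgebraic models.

Mitchell, Allman and Rhodes [15] introduced an approximating distribution that accounts for both the sample size and the position of the parameter. They worked it out for two models from phylogenomics, T1 and T3. To be used on data it must be evaluated at an estimate, and they suggest the MLE. However, the relevant quantity is the distance from the singularity in standard deviations, and this cannot be estimated consistently. The resulting $p$-value need not be uniform, even asymptotically.

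That such procedures can fail is well known. We ask whether there is a limit to the failure. Could a suitably shaped null model make a test of nominal level $\alpha$ reject with probability $\sqrt\alpha$, for instance? Small levels matter in phylogenomics, where a test may be run for every set of four species.

We show that the size is at most $\alpha$ times a power of $\log(1/\alpha)$, whatever the geometry and whatever the statistic. The powers are as follows, with $k$ the dimension of the full family. None of them can be lowered.

| Null model | Regime | Power of $\log(1/\alpha)$ |
|---|---|---|
| any closed set, $k\ge2$ | finite samples | $(k-1)/2$ |
| semialgebraic, dimension $m$ | finite samples | $m/2$ |
| semialgebraic, dimension $m\ge1$ | fixed model, $n\to\infty$ | $(m-1)/2$ |
| convex, $k\ge3$ | fixed model, $n\to\infty$ | $(k-2)/4$ |

Section 2 gives definitions, earlier work and examples. The upper bounds are in Section 3. Sections 4 and 5 treat T3 and T1, where the ratio of asymptotic size to level tends to about $1.07$ and $1.36$. Section 6 shows that the exponents are attained, and Section 7 discusses what remains open. The longer arguments are in the appendices.

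## 2. Definitions and examples

Let an open set $\Theta\subseteq\mathbb R^k$ parameterize a minimal regular exponential family, through a smooth diffeomorphism onto the natural parameter space. Multinomial and multivariate normal families are examples. Write $\mathcal I(\theta)$ for the Fisher information, and $P_\theta$ for the law of an i.i.d. sample of size $n$.

The null model $\Theta_0$ is a relatively closed subset of $\Theta$. If it is semialgebraic, its *complexity* is a bound on the number and degrees of the polynomials defining it. Let $\hat\theta$ be a measurable estimator with values in $\Theta_0$ that maximizes the likelihood over $\Theta_0$ whenever a maximum exists. For a real statistic $T$, the *plug-in $p$-value* of a sample $x$ is
$$\hat p(x)=P_{\hat\theta(x)}\big(T\ge T(x)\big).$$
Fix a compact $K\subset\Theta$, and for $0<\alpha<1$ put
$$\operatorname{size}_n(\alpha)=\sup_{\theta\in\Theta_0\cap K}P_\theta(\hat p\le\alpha),\qquad L=\log(e/\alpha).$$

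The main example is $T=\Lambda_n$, the likelihood ratio statistic for $\Theta_0$ within $\Theta$. For it one may instead use the approximating variable $W$ of [15, Theorem 3.1], evaluated at $\hat\theta$. We call the resulting $p$-value $\hat p^W$.

The *normal problem* for a closed set $M\subseteq\mathbb R^k$ is to test $h\in M$ from one observation $Y\sim\mathcal N(h,I)$. The MLE $\hat h(y)$ is a nearest point of $M$, and is unique for almost every $y$. The likelihood ratio statistic is the squared distance $d_M(Y)^2$. Both $p$-values then equal
$$p_M(y)=P\big(d_M(\hat h(y)+Z)\ge d_M(y)\big),\qquad Z\sim\mathcal N(0,I).$$
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z_\alpha=\bar\Phi^{-1}(\alpha)$. Positive constants $c,C$ may change from line to line.

Beran [2] and Andrews [1] showed that the bootstrap can be inconsistent at irregular points. The closest work to ours is that of Drton and Williams [9]. They expressed the asymptotic size of the bootstrap likelihood ratio test through the normal problem, showed that the test is anti-conservative for convex cones, and computed planar examples numerically. Tuvaandorj [17] has recently studied geometric conditions for its validity. Berger and Boos [3] obtain a valid test by a different procedure, maximizing the $p$-value over a confidence set. We know of no earlier determination of the worst-case order of the size of the unmodified test.

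**Example 2.1 (A line and a hyperplane).** Write $Y=(Y_1,X)\in\mathbb R\times\mathbb R^{k-1}$, and test whether $Y_1$ or $X$ has mean zero. Here $d_M(Y)=\min(|Y_1|,|X|)$. When $|Y_1|<|X|$, the MLE lies on the hyperplane, so $p_M(Y)\le2\bar\Phi(|Y_1|)$.

Let $\alpha$ be small, $z=z_{\alpha/2}$, and take the true mean to be $(z,0)$. The test rejects when $z\le Y_1\le z+1/z<|X|$. This event has probability at least
$$c\,z^{-1}\cdot z^{k-3}e^{-z^2/2}\ge c\,\alpha z^{k-3}.$$
For $k\ge4$, therefore, no bound of the form $C\alpha$ holds, even for a union of two linear spaces.

**Example 2.2 (Models T1 and T3).** Under the multispecies coalescent on a given rooted tree of three species, the probabilities of the three gene tree topologies satisfy $p_1\ge p_2=p_3>0$. This segment in the open simplex is model T1, and the centroid is a boundary point of it. If the species tree is unspecified we get model T3, the union of three such segments, with a singularity at the centroid.

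## 3. Sizes of plug-in tests

In the next two theorems $T$ is arbitrary, and may depend on $n$ and $\alpha$. They thus cover likelihood ratio statistics for restricted alternatives, as well as the power-divergence statistics mentioned in [15].

**Theorem 3.1.** *There is an $n_0$, depending only on the family and $K$, such that the following hold whenever $n\ge n_0L$.*

*(a) If $k\ge2$, then $\operatorname{size}_n(\alpha)\le C\alpha L^{(k-1)/2}$, with $C$ depending only on $k$.*

*(b) If $\Theta_0$ is semialgebraic of dimension $m$, then $\operatorname{size}_n(\alpha)\le C\alpha L^{m/2}$, with $C$ depending only on $k$ and the complexity of $\Theta_0$.*

**Theorem 3.2.** *Fix $\Theta_0$. There is a $C$ such that, for every $\alpha$, $\limsup_n\operatorname{size}_n(\alpha)$ is at most*

*(a) $C\alpha L^{(m-1)/2}$, if $\Theta_0$ is semialgebraic of dimension $m\ge1$;*

*(b) $C\alpha L^{(k-2)/4}$, if $k\ge3$ and $\Theta_0$ is the intersection of $\Theta$ with a closed convex set;*

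*(c) $C\alpha$, if $\Theta_0$ is the intersection of $\Theta$ with a convex polyhedron.*

*In (b), $C$ depends only on $k$.*

The idea is to group together samples that can exchange their MLEs at a bounded cost in log-likelihood. Each group contributes at most a constant times $\alpha$ to the size, and it remains to count groups. The grouping resembles the quantization of parameters in minimum description length theory [16].

Fix the true $\theta\in\Theta_0\cap K$, and describe other parameters $\vartheta$ by $h=\sqrt n\,\mathcal I(\theta)^{1/2}(\vartheta-\theta)$. The null model becomes
$$M=\sqrt n\,\mathcal I(\theta)^{1/2}(\Theta_0-\theta),\qquad 0\in M.$$
Let $Y$ be the score at $\theta$ multiplied by $(n\mathcal I(\theta))^{-1/2}$. The log-likelihood ratio of $h$ to $0$ is an affine function of $Y$,
$$a_h(Y)=\langle g(h),Y\rangle-B(g(h)),$$
where $g(h)$ is a natural parameter and $B$ is the cumulant generating function of $Y$. In the normal problem, $a_h(y)=\langle h,y\rangle-|h|^2/2$.

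Set $R^2=4k\log(2k/\alpha)$, which is comparable to $L$. For $n\ge n_0L$, Lemma A.1 shows that $P_\theta(|Y|>R)\le\alpha$. It also shows that when $|y|\le R$, maximizers of $a_h(y)$ over $M$ exist and satisfy $|h|\le8R$ and $|g(h)|\le4R$. For $t=1,2,\dots$ define the compact sets
$$\Gamma_t=\Big\{(y,h):\ |y|\le R,\ \ h\in M,\ \ a_h(y)=\max_{h'\in M}a_{h'}(y)\in[t-1,t]\Big\}.$$
Call a set of pairs a *$\gamma$-cell* if any two of its members $(y,h)$, $(y',h')$ satisfy
$$D:=a_{h'}(y')-a_h(y')\le\gamma .$$

**Lemma 3.3.** *If each $\Gamma_t$ is a union of $N_t$ $\gamma$-cells, then for every statistic $T$,*
$$P_\theta(\hat p\le\alpha)\le\alpha\Big(1+e^{\gamma+1}\sum_{t\ge1}e^{-t}N_t\Big).$$

*Proof.* We may take the cells to be closed. Fix a cell in $\Gamma_t$, and let $A$ be the set of samples for which $\hat p\le\alpha$ and $(Y,\hat h)$ lies in that cell. For $x\in A$ put $A_x=A\cap\{T\ge T(x)\}$. Throughout $A$, the log-likelihood ratio of $\hat\theta(x)$ to $\theta$ is at least $t-1-\gamma$. Hence
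$$\alpha\ge\hat p(x)\ge P_{\hat\theta(x)}(A_x)\ge e^{t-1-\gamma}P_\theta(A_x).$$
If $T$ attains its infimum over $A$ at $x$, then $A_x=A$. Otherwise choose $x_j\in A$ with $T(x_j)$ decreasing to the infimum, so that $A_{x_j}\uparrow A$. In both cases $P_\theta(A)\le e^{\gamma+1-t}\alpha$.

Since $a_0=0$, every sample with $|Y|\le R$ gives a pair in some $\Gamma_t$. Summing over cells and adding $P_\theta(|Y|>R)$ finishes the proof. $\square$

The following counts are proved in Appendix B. Here $\mathbb B_r$ is the closed ball of radius $r$ about $0$, and cones need not be convex.

**Proposition 3.4.** *The set $\Gamma_t$ is a union of at most the following number of $39$-cells:*

*(a) $CR^{k-1}$, if $k\ge2$;*

*(b) $CR^m$, if $M\cap\mathbb B_{8R}$ is semialgebraic of dimension at most $m$.*

*In the normal problem the following numbers also suffice:*

*(c) $C\sqrt t\,R^{m-1}$, if $M$ is as in (b) with $m\ge1$, and is either a translate of a cone or invariant under translation along a line;*

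*(d) $Ct^CR^{(k-2)/2}$, if $M$ is convex and $k\ge3$;*

*(e) $Ct^{k/2}$, if $M$ is a convex polyhedron.*

*The constants depend only on $k$, on the complexity of $M\cap\mathbb B_{8R}$ in (b) and (c), and on the number of defining inequalities in (e).*

*Proof of Theorem 3.1.* Combine Lemma 3.3 with parts (a) and (b). $\square$

*Proof of Theorem 3.2.* Fix $\alpha$, and hence $R$. Choose $\theta_n\in\Theta_0\cap K$ attaining the limit superior along a subsequence, and let $M_n$ be the corresponding sets. Passing to a further subsequence, assume $\theta_n\to\theta_0$ and $M_n\to M$ for a closed set $M$, meaning that $d_{M_n}\to d_M$ locally uniformly.

By Lemma A.1, the functions $a_h(y)$ converge locally uniformly to those of the normal problem. So every limit point of pairs from the sets $\Gamma_t$ at sample size $n$ lies in the set $\Gamma_t$ of the normal problem for $M$. These sets are uniformly bounded, and empty for $t>4R^2+1$. Given a cover of the limiting sets by $39$-cells, small neighborhoods of those cells therefore give a cover by $40$-cells for all large $n$. By Lemma 3.3 it suffices to count cells in the normal problem.

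In case (a), Lemma A.3 shows that Proposition 3.4(c) applies, with a constant depending only on $\Theta_0$. In case (b), $M$ is convex and Proposition 3.4(d) applies. In case (c), $\mathcal I(\theta_n)^{-1/2}M_n$ is given, on any fixed ball and for large $n$, by inequalities $\langle w_i,x\rangle\le b_{i,n}$ with fixed $w_i$ and $b_{i,n}\ge0$. We may assume $b_{i,n}\to b_i\in[0,\infty]$. If $x$ satisfies the limiting inequalities, then $\lambda x$ eventually satisfies the $n$th ones, for each $0<\lambda<1$. So the limiting inequalities define $\mathcal I(\theta_0)^{-1/2}M$, and Proposition 3.4(e) applies. $\square$

When $m<k$, the limit sets in case (a) have measure zero. Lemma A.2, together with Lemma 3.3 in the normal problem, then shows that Theorem 3.2(a) holds for $\hat p^W$ too.

## 4. Application to Model T3

Since T3 is a curve, Theorem 3.2(a) bounds the asymptotic size by $C\alpha$ for every statistic. For the likelihood ratio statistic we can be more precise.

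As in [15], let $\mu$ be the limiting distance of the true parameter from the centroid, in standard deviations. If $\mu=\infty$, the limit set is a line and the $p$-value is asymptotically uniform. Otherwise it consists of three half-lines at angles of $120^\circ$, with the mean at distance $\mu$ along one of them. Let $\beta_3(\alpha,\mu)=P(p_M(Y)\le\alpha)$ in this normal problem.

The function $p_M$ strictly decreases along each segment of points having a common nearest point, so $p_M(Y)$ has no atoms. By Lemma A.2, $\beta_3$ is the limiting rejection probability for both $\hat p$ and $\hat p^W$. The following is proved in Appendix C.

**Proposition 4.1.** *For all $\alpha$ and $\mu$, $\beta_3(\alpha,\mu)\le2\alpha$. As $\alpha\to0$, uniformly in $\mu\ge0$,*
$$\frac{\beta_3(\alpha,\mu)}{\alpha}=H\Big(\mu-\frac{z_\alpha}{\sqrt3}\Big)+O\Big(\frac1{z_\alpha}\Big),\qquad H(s)=\int_0^\infty\frac{\varphi(t-s)}{\Phi(t)}\,dt .$$
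*In particular, $\sup_\mu\beta_3(\alpha,\mu)/\alpha\to\sup_sH(s)$.*

Numerical integration gives $\sup H\approx1.07$, attained near $s=1.6$. The largest error thus occurs about $z_\alpha/\sqrt3+1.6$ standard deviations from the singularity, a distance that grows as the level shrinks. At the singularity itself, $\beta_3(\alpha,0)/\alpha\to0$. A simulation run only there would suggest that the test is very conservative at small levels.

## 5. Application to Model T1

For T1 the limit set is a single half-line. Define $\beta_1(\alpha,\mu)$ in the same way. It is again the limiting rejection probability for both $p$-values. Appendix D proves the following.

**Proposition 5.1.** *For all $\alpha$ and $\mu$, $\beta_1(\alpha,\mu)\le(1+\bar\Phi(\mu))\alpha\le\frac32\alpha$. Moreover,*
$$\lim_{\alpha\to0}\ \sup_{\mu\ge0}\frac{\beta_1(\alpha,\mu)}\alpha=\lim_{\alpha\to0}\frac{\beta_1(\alpha,0)}\alpha=1+\int_0^\infty\frac{t\varphi(t)}{t\Phi(t)+\varphi(t)}\,dt .$$

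The constant is approximately $1.36$. In contrast to T3, the limiting worst case is at the irregular point. The two propositions also give simple corrections: multiplying the plug-in $p$-value by $3/2$ for T1, or by $2$ for T3, makes it asymptotically valid at every level, uniformly over $\Theta_0\cap K$.

## 6. Models attaining the bounds

**Theorem 6.1.** *Take any family with $k\ge2$, any $K$ with nonempty interior, and $T=\Lambda_n$. There is a $c>0$ such that, for all small $\alpha$, $\liminf_n\operatorname{size}_n(\alpha)$ is at least*

*(a) $c\,\alpha L^{(k-1)/2}$, for null models depending on $n$ and $\alpha$, each the union of a point and an ellipsoidal hypersurface;*

*(b) $c\,\alpha L^{(m-1)/2}$, for one fixed semialgebraic model of dimension $m=k-1$;*

*(c) $c\,\alpha L^{(k-2)/4}$, for one fixed convex cone, if $k\ge3$.*

*The same bounds hold for $\hat p^W$.*

The models in (a) have dimension $k-1$ and bounded complexity, so they match both parts of Theorem 3.1.

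*Proof.* Choose affine coordinates with $0$ interior to $K$ and $\mathcal I(0)=I$. All models below are intersected with $\Theta$. By Lemma A.2 it suffices to bound $P(p_M(Y)<\alpha)$ from below for the limit set $M$.

If $X\sim\mathcal N(h,I_j)$ and $|h|=b>0$, the density of $|X|$ at $\rho$ is
$$(2\pi)^{-j/2}\rho^{j-1}e^{-(\rho-b)^2/2}\int_{S^{j-1}}e^{-b\rho|u-e_1|^2/2}\,du\ \le\ C(\rho/b)^{(j-1)/2}e^{-(\rho-b)^2/2}.\tag{1}$$

(a) Let $M=\{0\}\cup\{|h|=2r\}\subset\mathbb R^j$, with $j\ge1$ and $r\ge2$. If $r<|y|\le r+1/r$, then the MLE is on the sphere and $d_M(y)\ge r-1/r$. Distance to $M$ is at most distance to the sphere, so (1) gives
$$p_M(y)\le C\int_{|x|\ge r-1/r}\Big(1+\frac{|x|}{2r}\Big)^{(j-1)/2}e^{-x^2/2}\,dx\le C_1r^{-1}e^{-r^2/2}.$$
Choose $r$ to make the right side $\alpha/2$. Then $r^2$ is comparable to $L$. Under mean $0$,
$$P(p_M(Y)<\alpha)\ge P(r<|Y|\le r+1/r)\ge c\,r^{j-2}e^{-r^2/2}\ge c\,\alpha L^{(j-1)/2}.\tag{2}$$
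Now take $j=k$ and $\Theta_0=n^{-1/2}M$.

(b) Let $\Theta_0=\{(s,x)\in\mathbb R\times\mathbb R^m:\ x=0\text{ or }|x|=s^2\}$. Take $r$ as in (a) with $j=m$, and $\theta_n=(s_n,0)$ with $\sqrt n\,s_n^2=2r$. The set $\sqrt n(\Theta_0-\theta_n)$ consists of the points $(\tau,x)$ with $x=0$ or $|x|=2r+2s_n\tau+\tau^2/\sqrt n$. Its limit is the product of a line with the set in (a). The $p$-value ignores the coordinate along the line, so (2) applies.

(c) Let $\Theta_0$ be the cone $M=\{(s,x)\in\mathbb R\times\mathbb R^{k-1}:|x|\le s\}$, and take $\theta=0$. Put $\xi=(|x|-s)/\sqrt2$ and $\tau=(|x|+s)/\sqrt2$. Outside $M$ we have $\xi>0$. If also $\tau>0$, the distance to $M$ is $\xi$, and the MLE is a boundary point of norm $\tau$. If $\tau\le0$, the distance is $w=(\xi^2+\tau^2)^{1/2}$, and $\xi\ge|\tau|$.

Suppose the mean is a boundary point of norm $\tau_0\in[1,2]$. By (1), the density of $(\xi,\tau)$ is at most
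$$C(\xi+\tau)^{(k-2)/2}e^{-\xi^2/2-(\tau-\tau_0)^2/2}.$$
For $\tau\le0$ this is at most $Cw^{(k-2)/2}e^{-w^2/2-|\tau|}$, and $\partial\xi/\partial w\le\sqrt2$. Integrating over the two regions gives, for $r\ge1$,
$$P(d_M\ge r)\le C_2\,r^{(k-4)/2}e^{-r^2/2}.$$
Choose a large $r$ making the right side $\alpha/2$. Under mean $0$, the density of $(\xi,\tau)$ is a constant times $(\xi+\tau)^{k-2}e^{-(\xi^2+\tau^2)/2}$. Therefore
$$P(p_M(Y)<\alpha)\ge P(1\le\tau\le2,\ \xi\ge r)\ge c\,r^{k-3}e^{-r^2/2}\ge c\,\alpha L^{(k-2)/4}.\qquad\square$$

For $k=3$, the cone in (c) is that of positive semidefinite $2\times2$ matrices. Even for this familiar constraint, the ratio of size to level is unbounded.

## 7. Discussion

Estimating the reference distribution near a singularity causes an error that does not disappear with more data. Our results show that on the logarithmic scale it is small. An additive correction of order $\log\log(1/\hat p)$ to $\log\hat p$ suffices for every null model, at all levels with $n\ge n_0L$. For fixed semialgebraic curves and convex polyhedra, a constant factor suffices asymptotically.

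The constants in Section 3 are large, and we have not tried to reduce them. A usable correction for a particular model needs a calculation like those for T1 and T3. The compact set $K$ excludes parameters approaching the edge of $\Theta$, such as very long species tree branches.

The semialgebraic exponents are best possible as functions of $m$, but our matching examples are hypersurfaces. In higher codimension the statistic $\Lambda_n$ might do better. We have also not determined the order for general convex sets in the plane.

## Appendix A. Local approximations

**Lemma A.1.** *There is a $\delta>0$, depending only on the family and $K$, such that for $1\le R\le\delta\sqrt n$ and $|y|\le R$:*

*(i) $P_\theta(|Y|>R)\le2ke^{-R^2/4k}$;*

*(ii) $a_h(y)\ge0$ implies $|g(h)|\le4R$ and $|h|\le8R$;*

*(iii) $a_h(y)$ is defined for all $h\in\mathbb B_{8R}$, and there $|\nabla_ha_h(y)|\le10R$ and $\|\nabla_h^2a_h(y)\|\le2$.*

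*As $n\to\infty$, $a_h(y)\to\langle h,y\rangle-|h|^2/2$, uniformly on bounded sets and in $\theta\in K$.*

*Proof.* We have $g(h)=\sqrt n\,G_\theta(h/\sqrt n)$ and $B(g)=nB_\theta(g/\sqrt n)$. Here $G_\theta(x)=x+O(|x|^2)$ is a diffeomorphism, $B_\theta(x)=|x|^2/2+O(|x|^3)$ is convex, and both are jointly smooth in $(\theta,x)$. Taylor's theorem gives (iii) and the last assertion.

For small $\delta$ we have $|g|^2/4\le B(g)\le|g|^2$ on $\mathbb B_{5R}$. The upper bound and Chernoff's inequality, applied to each coordinate, give (i). By the lower bound, $\langle g,y\rangle-B(g)<0$ for $4R<|g|\le5R$. This function of $g$ is concave and vanishes at $0$, so it is negative whenever $|g|>4R$. Since $G_\theta^{-1}(x)=x+O(|x|^2)$, (ii) follows. $\square$

In the next two lemmas, $\theta_n\in\Theta_0\cap K$, $\theta_n\to\theta_0$, and $M_n\to M$. The first is a version of the local limit argument of [2, 9], and it allows $\Theta_0$ to vary with $n$.

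**Lemma A.2.** *Let $T=\Lambda_n$ and $Y\sim\mathcal N(0,I)$. Every limit point of $P_{\theta_n}(\hat p\le\alpha)$ or of $P_{\theta_n}(\hat p^W\le\alpha)$ lies between $P(p_M(Y)<\alpha)$ and $P(p_M(Y)\le\alpha)+P(Y\in M)$.*

*Proof.* By Lemma A.1, $\Lambda_n$ converges to $d_M^2$ locally uniformly as a function of the standardized score. Consider samples whose standardized scores converge to a point $y\notin M$ with a unique nearest point $h\in M$. Their rescaled MLEs converge to $h$. Under these MLEs the standardized score tends in law to $\mathcal N(h,I)$, by Le Cam's third lemma. So the reference law for $\hat p$ tends to that of $d_M(h+Z)^2$. The law of $W$ has the same limit, because $\sqrt n\,\mathcal I(\hat\theta)^{1/2}(\Theta_0-\hat\theta)\to M-h$, while the rescaled $\Theta$ tends to $\mathbb R^k$.

This limit has no positive atoms, since $|\nabla d_M|=1$ almost everywhere off $M$. Hence both $p$-values tend to $p_M(y)$. As $p_M=1$ on $M$, Skorokhod's representation and Fatou's lemma give the result. $\square$

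**Lemma A.3.** *Let $\Theta_0$ be a fixed semialgebraic set of dimension $m$. Each $M\cap\mathbb B_r$ is semialgebraic of dimension at most $m$, with complexity bounded in terms of $\Theta_0$ alone. Moreover, $M$ is a translate of a cone or is invariant under translation along a line.*

*Proof.* We use the following theorem [5, 14]. The Hausdorff limits of a semialgebraic family of compact subsets of a ball, each of dimension at most $m$, form a semialgebraic family of sets of dimension at most $m$. Apply it to the sets $A(\operatorname{cl}\Theta_0-\theta)\cap\mathbb B_2$, indexed by $\theta\in\Theta_0$ and invertible matrices $A$. With $A=\sqrt n\,\mathcal I(\theta_n)^{1/2}/r$ and $\theta=\theta_n$, any Hausdorff limit agrees with $M/r$ on $\mathbb B_1$. This proves the first claim.

Let $v_n=\sqrt n\,\mathcal I(\theta_n)^{1/2}(\theta_n-\theta_0)$. Semialgebraic sets are Chernoff regular [8], so $\sqrt n(\Theta_0-\theta_0)$ converges to a cone. If $v_n$ has a bounded subsequence, $M$ is therefore a translate of a cone.

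Otherwise we may assume $|v_n|\to\infty$ and $v_n/|v_n|\to e$. Take a finite Whitney stratification of $\Theta_0$ with $\{\theta_0\}$ as a stratum [4, §9.7]. By Whitney's condition (b), the angle between $x-\theta_0$ and the tangent space of the stratum through $x$ tends to $0$ as $x\to\theta_0$. Fix $\epsilon>0$ and a bounded set. It follows that, for large $n$, at every point of $M_n$ in that set the stratum has a tangent vector within $\epsilon$ of $e$.

Fix $y$, and let $f_n(\tau)=d_{M_n}(y+\tau e)$ for $|\tau|\le1$. The nearest points involved are bounded, because $0\in M_n$. Moving a nearest point within its stratum shows that
$$f_n(\tau+s)\le f_n(\tau)+\epsilon|s|+o(|s|)$$
for $s$ of either sign. Since $f_n$ is Lipschitz, $|f_n'|\le\epsilon$ almost everywhere, and $f_n$ varies by at most $2\epsilon$. So $d_M(y+\tau e)$ is constant in $\tau$, and $M+\mathbb Re=M$. $\square$

## Appendix B. Counting cells

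We prove Proposition 3.4. Parts (a) and (d) adapt a device of Dudley [10] and Bronshtein and Ivanov [6], who separate boundary points of a convex body by pushing them outward along normals.

We use the following *volume bound*, for $j\in\{1,2\}$ and $0<\delta\le1$. A family of flat $j$-dimensional pieces in $\mathbb B_4$, each of $j$-volume at least $1/2$ and at mutual distances at least $\delta$, has at most $C\delta^{j-k}$ members. Indeed, their open $\delta/2$-neighborhoods are disjoint, lie in $\mathbb B_5$, and each have volume at least $c\delta^{k-j}$.

**Part (a).** Take two pairs in $\Gamma_t$, and write $g=g(h)$. Since $a_h(y)+\langle g,y'-y\rangle=a_h(y')\le a_{h'}(y')$, and the two maxima differ by at most $1$,
$$\langle g,y'-y\rangle\le1,\qquad D\le1+\langle g,y-y'\rangle.\tag{3}$$
The pairs with $R|g|\le1$ form a $3$-cell. Divide the others into groups with $s<R|g|\le2s$, where $s=1,2,4,\dots$ and $s<4R^2$.

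Within a group put $x=y/R$ and $u=g/|g|$. By (3), $\langle u,x'-x\rangle\le1/s$, and likewise with the pairs exchanged. For $\lambda,\lambda'\in[1,2]$ we have $|\lambda u-\lambda'u'|\ge|u-u'|$, so
$$|(x+\lambda u)-(x'+\lambda'u')|^2\ge|x-x'|^2+|u-u'|^2-8/s .$$
Choose a maximal $3/\sqrt s$-separated set among the points $(x,u)\in\mathbb R^{2k}$. The corresponding segments $\{x+\lambda u:1\le\lambda\le2\}$ are $1/\sqrt s$-separated. By the volume bound there are at most $Cs^{(k-1)/2}$ of them.

Balls of radius $3/\sqrt s$ about the chosen points cover the group. Within one ball,
$$\langle u,x-x'\rangle=\langle u-u',x-x'\rangle+\langle u',x-x'\rangle\le\frac{18}s+\frac1s .$$
So (3) gives $D\le1+2s\cdot19/s=39$. For $k\ge2$, summing over $s$ gives $CR^{k-1}$ cells.

**Part (b).** We prove a slightly more general statement.

> (∗) If $S\subseteq\mathbb B_{8R}$ is semialgebraic of dimension at most $m$, then the pairs $(y,h)$ with $|y|\le R$ and $h$ maximizing $a_h(y)$ over $S$ form a union of $CR^m$ $1$-cells.

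The Yomdin–Gromov lemma [11, 7] states that a semialgebraic subset of $\mathbb B_1$ of dimension at most $m$ is a union of images of $C^2$ maps $\sigma:(0,1)^j\to\mathbb R^k$, with $j\le m$, whose first and second partial derivatives are bounded by $1$. The number of maps is bounded in terms of $k$ and the complexity. Apply this to $S/8R$.

Suppose $h=8R\sigma(u)$ and $h'=8R\sigma(u')$. By Lemma A.1(iii), the function $f(\cdot)=a_{8R\sigma(\cdot)}(y')$ has Hessian bounded by $CR^2$. It is maximized at the interior point $u'$, so its gradient vanishes there. Hence
$$D=f(u')-f(u)\le CR^2|u-u'|^2.$$
Dividing each domain into cubes of side at most $c/R$ proves (∗).

**Part (c).** In the normal problem, maximizers satisfy $|h|\le2R$.

First let $M=\mathbb R\times M'$ in orthogonal coordinates. Then $h_1=y_1$, and $y_1^2/2\le a_h(y)\le t$. Also $D=(y_1-y_1')^2/2+D'$, where $D'$ is the corresponding quantity for $M'$. Divide the range of $y_1$ into $C\sqrt t$ unit intervals, and apply (∗) to $M'\cap\mathbb B_{3R}$, which has dimension at most $m-1$.

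Next let $M=\mathcal C-v$, where $\mathcal C$ is a cone. Then $v\in\mathcal C$. The pairs with $h=-v$ form one cell. For the others write $h+v=\rho u$, with $\rho>0$ and $|u|=1$. Then $u$ maximizes $\langle u,y+v\rangle$ over unit vectors of $\mathcal C$, and the maximum is $\rho$. In particular $\langle v,y+v\rangle\le|v|\rho$, so
$$t\ge a_h(y)=\tfrac12\rho^2-\langle v,y+v\rangle+\tfrac12|v|^2\ge\tfrac12(\rho-|v|)^2 .$$
Thus $\rho$ lies in one of $C\sqrt t$ intervals $(j-1,j]$, with $j$ a positive integer. For two pairs in the same interval,
$$D=\tfrac12(\rho-\rho')^2+\rho\langle u'-u,y'+v\rangle\le\tfrac12+j\langle u'-u,y'+v\rangle .$$
Let $S_j$ be the set of points of $M\cap\mathbb B_{3R}$ at distance $j$ from $-v$. It has dimension at most $m-1$, and $ju-v$ maximizes the likelihood for $y$ over it. The last term above is the value of $D$ for the pairs $(y,ju-v)$ and $(y',ju'-v)$. Applying (∗) to each $S_j$ gives the count.

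**Parts (d) and (e).** Put $v=y-h$, so that $|v|\le R$. By convexity, $\langle v,h'-h\rangle\le0$ for every $h'\in M$, including $h'=0$. Since $a_h(y)=\langle v,h\rangle+|h|^2/2\le t$, pairs in $\Gamma_t$ satisfy
$$|h|\le\sqrt{2t},\qquad0\le\langle v,h\rangle\le t,\qquad\langle v,h'\rangle\le t.\tag{4}$$
Also
$$D=\tfrac12|h-h'|^2+\langle v',h'-h\rangle\le\tfrac12|h-h'|^2+\Delta,\qquad\Delta=\langle v-v',h-h'\rangle .$$
At the cost of a factor $Ct^{k/2}$, restrict $h$ to a set of diameter $1$. For a polyhedron, $\Delta=0$ whenever $h$ and $h'$ lie in the relative interior of the same face. This proves (e).

For (d), first consider the pairs with $|v||h|\le4$. Among those with $|v|\le1$ we have $\Delta\le2$. Among those with $2^i<|v|\le2^{i+1}$ we have $\Delta\le32$. This gives $C(1+\log R)\le CR^{(k-2)/2}$ cells.

Let $q=1+1/t$. Group the remaining pairs by $r_1\le|h|<qr_1$ and $r_2\le|v|<qr_2$, where $r_1,r_2$ are integer powers of $q$. Within a group put
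$$s=r_1r_2>1,\qquad\epsilon=t/s,\qquad u=h/|h|,\qquad w=v/|v| .$$
By (4), $0\le\langle w,u\rangle\le\epsilon$ and $\langle w,u'\rangle\le\epsilon$. For $\lambda,\lambda',\nu,\nu'\in[1,2]$ it follows that
$$|(\lambda u+\nu w)-(\lambda'u'+\nu'w')|^2\ge|u-u'|^2+|w-w'|^2-16\epsilon .$$
If $\epsilon\le1/2$, the parallelograms $\{\lambda u+\nu w:\lambda,\nu\in[1,2]\}$ have area at least $1/2$. Applying the volume bound to a maximal $5\sqrt\epsilon$-separated set shows that the points $(u,w)$ are covered by $C\epsilon^{-(k-2)/2}\le Cs^{(k-2)/2}$ balls of radius $5\sqrt\epsilon$. If $\epsilon>1/2$, one such ball suffices.

Divide each ball into $Ct^k$ sets of diameter at most $s^{-1/2}$. Within one of these,
$$s\langle w,u\rangle+s\langle w',u'\rangle-s\langle w,u'\rangle-s\langle w',u\rangle=s\langle w-w',u-u'\rangle\le1 .$$
The first two terms lie in $[0,t]$. The two subtracted terms are each at most $t$ and have sum at least $-1$, so each has absolute value at most $2t$. The quantity $\Delta$ is obtained by multiplying the four terms by factors in $[1,q^2]\subseteq[1,1+3/t]$. Hence $\Delta\le1+(3/t)\,6t=19$, and each set is a $39$-cell.

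Finally, $r_1\le\sqrt{2t}$ and $r_2\le R$. Since $k\ge3$, summing two geometric series gives
$$\sum_{r_1,r_2}(r_1r_2)^{(k-2)/2}\le Ct^2\big(\sqrt t\,R\big)^{(k-2)/2}.$$
This proves (d). $\square$

## Appendix C. Model T3

We prove Proposition 4.1. Use coordinates $(x,b)$, with the singularity at the origin and the mean at $(0,\mu)$. For $r>0$, the set $\{d_M\ge r\}$ consists of the two side wedges
$$|x|\ge r,\qquad b\ge(2r-|x|)/\sqrt3,$$
and a third wedge contained in $\{b\le-2r/\sqrt3\}$.

A point is nearest to the vertical half-line when $t=b-|x|/\sqrt3>0$. Its distance is then $r=|x|$, and its MLE is $(0,b)$. Integrating over the wedges gives
$$p_M=2\int_r^\infty\varphi(w)\,\Phi\Big(t+\frac{w-r}{\sqrt3}\Big)\,dw+E,\qquad0\le E\le\bar\Phi(\sqrt3\,r).$$
By Mills' inequality,
$$\int_r^\infty(w-r)\varphi(w)\,dw\le\bar\Phi(r)/r.\tag{5}$$
Since $\Phi(t)\ge1/2$, it follows that
$$2\bar\Phi(r)\Phi(t)\le p_M\le2\bar\Phi(r)\Phi(t)\,(1+C/r).\tag{6}$$
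By symmetry, $p_M\ge\bar\Phi(d_M)$ almost everywhere. We may assume $\alpha<1/2$. Rejection then requires $d_M\ge z$, where $z=z_\alpha$.

For three independent normal variables of variance $1$ whose two smallest means are equal, the gap between the two smallest observations exceeds $\sqrt2\,z$ with probability at most $2\bar\Phi(z)$. This is the rank verification inequality of [12, 13]. Identifying our plane with $(1,1,1)^\perp$, that gap is $\sqrt2\,d_M$. Hence $\beta_3\le2\alpha$.

Now let $\alpha\to0$. The third wedge of $\{d_M\ge z\}$ has probability at most $\bar\Phi(2z/\sqrt3)=O(\alpha/z)$. In the side wedges, the condition $t\le0$ confines $b$ to an interval of length $2(|x|-z)/\sqrt3$. By (5), that region also has probability $O(\alpha/z)$. Both bounds are uniform in $\mu$.

For $t>0$, let $A_t\subseteq[z,\infty)$ be the set of distances at which the test rejects. By (6), uniformly in $t$,
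$$2\int_{A_t}\varphi(r)\,dr=\frac{\alpha}{\Phi(t)}\big(1+O(1/z)\big).$$
With $s=\mu-z/\sqrt3$, the remaining rejection probability is
$$2\int_0^\infty\!\!\int_{A_t}\varphi(r)\,\varphi\Big(t-s+\frac{r-z}{\sqrt3}\Big)\,dr\,dt .$$
Replacing the last factor by $\varphi(t-s)$ changes it by at most $r-z$ in $L^1(dt)$. By (5), this changes the double integral by $O(\alpha/z)$. What remains is $\alpha H(s)(1+O(1/z))$, and $H\le2$. $\square$

## Appendix D. Model T1

We prove Proposition 5.1. Let $M$ be the upward vertical half-line, and let $Y=(Y_1,Y_2)$ have mean $(0,\mu)$. Polar coordinates in the lower half-plane give
$$P_\mu(d_M\ge r)=2\bar\Phi(r)\Phi(\mu)+J(\mu,r),$$
$$J(\mu,r)=\frac{e^{-\mu^2/2}}{2\pi}\int_r^\infty we^{-w^2/2}\int_0^\pi e^{-\mu w\sin\omega}\,d\omega\,dw .$$
This is the integrated form of the density found in [15]. Let $q(\mu)$ be the value of $r$ at which the probability equals $\alpha$. Since $d_M\ge|Y_1|$, we have $2\bar\Phi(q(\mu))\le\alpha$. The MLE of $\mu$ is $\max(Y_2,0)$, so
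$$\beta_1(\alpha,\mu)=\int_0^\infty\varphi(t-\mu)\,2\bar\Phi(q(t))\,dt+J(\mu,q(0)).\tag{7}$$
Also,
$$\alpha=\bar\Phi(q(0))+\tfrac12e^{-q(0)^2/2}.\tag{8}$$

The first term of (7) is at most $\alpha\Phi(\mu)$. Given $Y_2\le0$, the variable $|Y_2|$ has density proportional to $e^{-b^2/2-\mu b}$, and so is stochastically no larger than a half-normal. By (8),
$$J(\mu,q(0))\le\bar\Phi(\mu)e^{-q(0)^2/2}\le2\alpha\bar\Phi(\mu).$$
Adding the two bounds proves the first claim.

For fixed $t>0$, $w\int_0^\pi e^{-tw\sin\omega}\,d\omega\to2/t$ as $w\to\infty$. Therefore $J(t,r)\sim2\bar\Phi(r)\varphi(t)/t$ as $r\to\infty$. As $\alpha\to0$, it follows that
$$\frac{2\bar\Phi(q(t))}{\alpha}\to\frac{t}{t\Phi(t)+\varphi(t)},$$
and the left side is at most $1$. By (8), $J(0,q(0))/\alpha\to1$. Dominated convergence in (7) now gives the stated limit at $\mu=0$.

For the supremum, consider any sequence with $\alpha\to0$ and $\mu\to\mu_*\in[0,\infty]$. By (8),
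$$\frac{J(\mu,q(0))}\alpha\le\frac1\pi\int_0^\pi e^{-\mu q(0)\sin\omega}\,d\omega\le1 .$$
If $\mu_*>0$, the integral tends to $0$, so $\limsup\beta_1/\alpha\le1$. If $\mu_*=0$, the first term of (7), divided by $\alpha$, has the same limit as at $\mu=0$. In neither case is the stated constant exceeded. $\square$
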